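\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Risk}{\mathcal{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\title{\bf High-Dimensional Nowcasting Without Mixing:\\ The Minimax Rate Under Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The theory of sparse-group LASSO nowcasting regressions requires a moment condition and a mixing rate, and it allows only polynomially many regressors. This paper finds the minimax out-of-sample excess mean squared error when no mixing condition is imposed. The data are strictly stationary, the $p$ regressors have $r>2$ moments and satisfy a conditional small-ball condition, the projection error has $q>2$ moments, and the coefficient is $s$-sparse with bounded $\ell_1$ norm. With $T$ observations and $\rho=s\log_2(2p/s)/T$, the rate is
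\[
\rho^{\vartheta},\qquad \vartheta=\min\left\{2,\ \frac{qr}{q+r},\ \frac r2\right\}-1,
\]
provided that $s\rho^\vartheta$ is below a constant. In this class the rate of i.i.d.\ Gaussian data therefore survives if and only if $r\ge4$ and $q\ge 2r/(r-2)$, although the coefficient itself cannot be estimated consistently. For known $s$, the rate is attained by thresholded recursions and convex programs, averaged over window lengths. A variant does not need $s$ when the regressors have four moments and the target has six.
\end{abstract}

\newpage

\section{Introduction}

A nowcast of quarterly GDP growth can draw on hundreds of macroeconomic, financial, and textual series, each entering with several lags. These series have heavy tails, and their relation to the target may shift and stay shifted for years. The forecaster wants to know how much such features add to the squared error of the next nowcast.

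\cite{bgs22} study this setting with the sparse-group LASSO (sg-LASSO). Their assumption on the data has two parts. The first asks for $r>4$ moments of the regressors and $q>2r/(r-2)$ moments of the error. The second asks for polynomially decaying $\tau$-mixing coefficients. Through the Fuk--Nagaev inequality of \cite{bgs24}, the two parts combine into a dependence-tails exponent $\kappa$. The in-sample prediction error is then bounded by a multiple of
\[
\frac{s\,p^{2/\kappa}}{T^{2-2/\kappa}}\vee\frac{s\log p}{T},
\]
where $s$ measures sparsity, $p$ is the number of regressors, and $T$ is the sample size. This bound vanishes only if $p=o(T^{\kappa-1})$. It also concerns the fit within the sample, whereas nowcasts are judged out of sample. We ask which of these restrictions the nowcasting problem itself imposes.

We answer this question for strictly stationary data, an $s$-sparse coefficient with bounded $\ell_1$ norm, and regressors that carry news, in the sense that no linear combination of them is nearly certain to vanish given their past a few periods earlier. The criterion is the mean squared error at date $T+1$ minus that of the population projection. Put
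\begin{equation}\label{eq:rate}
\rho=\frac{s\log_2(2p/s)}{T},\qquad \vartheta=\min\left\{2,\ \frac{qr}{q+r},\ \frac r2\right\}-1 .
\end{equation}
Theorem~\ref{thm:minimax} shows that for all $q,r>2$ the minimax rate is $\rho^\vartheta$, as long as $s\rho^\vartheta$ is below a constant. The upper and lower bounds agree up to constants, with no logarithmic gap.

The equality $\vartheta=1$ holds exactly when $r\ge4$ and $q\ge2r/(r-2)$. Thus, in this class, the moment condition of \cite{bgs22} with its boundary included is \emph{necessary and sufficient} for nowcasting at the rate of i.i.d.\ Gaussian data. No mixing condition is needed, and $p$ may grow exponentially in a power of $T$. With fewer moments the exponent falls, but the dependence on $p$ stays logarithmic.

Such a result cannot come from a bound on the estimation error, because the coefficient is not consistently estimable in this class. Our argument rests on a compensation effect. A persistent episode can pull the fitted coefficient far from the population coefficient, but a forecaster who updates sequentially beats the population projection during that episode. We show that this gain pays for the later cost of having been misled. The main difficulty is that only unconditional moments are available, so large observations may arrive on exactly the regressors that the forecaster currently relies on. We deal with this by giving each regressor its own threshold, which rises with the $r$th power of its current value before the nowcast is issued.

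The LASSO theory for time series relies on a rate of decay of dependence; see \cite{wuwu}, \cite{wong}, and \cite{adamek}. Robust estimators allow exponentially many heavy-tailed regressors under geometric or subgeometric decay; see \cite{liu} and \cite{halder}. Among sequential methods, \cite{fort} obtain sparse rates under a quantitative forgetting condition. \cite{shen} avoid mixing by taking the regressors and errors to be conditionally sub-Gaussian martingale differences, which excludes persistent misspecification.

The closest work is on prediction of individual sequences. \cite{gerchinovitz} proves sparsity regret bounds for exponential weights; they scale with the largest squared value of the target and involve additional logarithms. \cite{gaillard} give efficient algorithms for bounded gradients, with the fast sparse rate for i.i.d.\ data and slower rates for arbitrary sequences. For the minimax theory of independent Gaussian data, see \cite{raskutti} and \cite{verzelen}. To our knowledge, neither the exponent $\vartheta$ nor the attainability of the Gaussian rate under unconditional moments without mixing has been established before.

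Several of our tools are borrowed. Averaging forecasts over estimation windows is proposed by \cite{pesaran}, and \cite{han} use such an average to turn a cumulative bound into a single-date bound for stationary Markov chains. Restarting a sparse recursion on blocks of doubling length follows \cite{agarwal}. Emphasizing late iterates to remove a logarithm is familiar from \cite{rakhlin}. Our potential function is related to the $p$-norm potentials of \cite{gentile}, and updating with the current regressor before predicting goes back to \cite{vovk} and \cite{azoury}. The design is handled by the small-ball method of \cite{lecue}, in a conditional form as in \cite{simchowitz}, together with the transfer principle of \cite{oliveira}.

Section~\ref{sec:setting} describes the problem and the nowcast. Section~\ref{sec:theory} states an oracle inequality, the minimax rate, and a result on adaptation to unknown sparsity. Section~\ref{sec:conclusion} concludes. Proofs are in the Appendix.

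\paragraph{Notation:} We write $\|X\|_q=(\E|X|^q)^{1/q}$ and $[p]=\{1,\dots,p\}$. For a vector $b$, $|b|_q$ is its $\ell_q$ norm, $|b|_0$ is the number of its nonzero entries, and $b_S$ is obtained by setting the entries outside $S$ to zero. For $\mathbf v\in\R^n$, $\|\mathbf v\|_n^2=|\mathbf v|_2^2/n$. The symbols $\vee$ and $\wedge$ denote maximum and minimum, and $[z]_A=(-A)\vee(z\wedge A)$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that does not depend on $s$, $p$, $T$, or the block index, and $a\asymp b$ if $a\lesssim b\lesssim a$.

\section{High-dimensional mixed frequency nowcasts}\label{sec:setting}

Let $y_t$ be the low-frequency target, and let $x_t\in\R^p$ collect the regressors that are available when $y_t$ is nowcast. In the ARDL-MIDAS regression of \cite{bgs22},
\begin{equation}\label{eq:midas}
x_t=\left(y_{t-1},\dots,y_{t-J_0},\,Z_{t,1}^\top W,\dots,Z_{t,G}^\top W\right)^\top ,
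\end{equation}
where $Z_{t,g}$ holds the high-frequency lags of covariate $g$ and $W$ is a dictionary matrix. Nothing below requires this particular form.

A nowcast $\hat y$ is a measurable function of $(y_t,x_t)_{t=1}^T$ and $x_{T+1}$. For a benchmark $\beta\in\R^p$, put $u_t=y_t-x_t^\top\beta$ and define the excess risk
\[
\Risk(\hat y,\beta)=\E(y_{T+1}-\hat y)^2-\E u_{T+1}^2 .
\]
Observation $T+1$ continues the same path as the sample. If $u_{T+1}$ has mean zero given the forecaster's information, then $\Risk(\hat y,\beta)=\E(\hat y-x_{T+1}^\top\beta)^2$. In general the excess risk may be negative.

Our nowcast takes as inputs a sparsity level $s\in[p]$, the exponents $r$ and $\vartheta$, numbers $\gamma\in(0,1]$ and $M>0$, and positive integers $d_0,d_1,\dots$. Put
\[
\ell=\log_2(2p/s),\qquad n_0=\lceil C_0s\ell/\gamma\rceil,\qquad C_0=256\cdot10^4 .
\]
If $n_0>T+1$, the nowcast is zero. Otherwise, divide the dates $1,2,\dots$ into consecutive blocks $I_0,\dots,I_K$ of lengths $n_k=2^kn_0$, where $K$ is the largest integer with $n_0+\dots+n_K\le T+1$. On block $k$ we use
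\begin{equation}\label{eq:tuning}
\eta=\frac{2^{-k}}{10^4s\ell},\qquad A=2^{k(1+\vartheta)/r},\qquad \Lambda=2^{k(1-\vartheta)},\qquad \bar s=s,\qquad R=\infty .
\end{equation}
The last two parameters take other values in Theorem~\ref{thm:adaptive}. For $\theta\in\R$, $v>0$, and $\omega\in[0,1]$, define
\[
\omega(\theta,v)=\left(1\wedge\frac{\theta^2}{v}\right)^{\ell},\qquad h(\omega)=\frac{\ell}{\ell+1}\,\omega^{1+1/\ell}.
\]
The map $\theta\mapsto\theta\,\omega(\theta,v)$ is a continuous version of hard thresholding at $\sqrt v$. The sum of the $h(\omega_j)$ over regressors serves as a count of those that are active.

\paragraph{Recursion within a block.} Block $k$ starts from a vector $c_k$, with $c_0=0$. Set $\theta=c_k$ and $V_j=1800\,\ell\eta^2n_k$ for $j\in[p]$. At each date $t\in I_k$:
\begin{enumerate}
\item Put $\tilde x_{t,j}=[x_{t,j}]_A$ and add $560\,\ell\eta^2\Lambda|\tilde x_{t,j}|^r$ to $V_j$.
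\item Find the smallest $\lambda\ge0$ for which the weights $\omega_{t,j}=\omega(\theta_j,V_j+\lambda)$ satisfy $\sum_jh(\omega_{t,j})\le\bar s$.
\item Predict $\hat y_t=[f_t]_R$, where $f_t=\sum_j\omega_{t,j}\theta_j\tilde x_{t,j}$.
\item Once $y_t$ is known, put $\hat u_t=[y_t]_R-\hat y_t$ and $z_j=\eta\hat u_t\tilde x_{t,j}$. Add $z_j$ to $\theta_j$ and $900\,\ell z_j^2$ to $V_j$.
\end{enumerate}

\paragraph{Restart.} Let $\X$ be the $n\times p$ design matrix of block $k$, with $n=n_k$ and columns $\X_j$. Let $\hat{\mathbf y}$ be the vector of predictions made on that block. The next starting point $c_{k+1}$ is the solution of smallest Euclidean norm to
\begin{equation}\label{eq:restart}
\min_{|b|_2\le M}\ \|\hat{\mathbf y}-\X b\|_n+d_k^{-1/2}\sum_{j=1}^p\|\X_j\|_n|b_j| .
\end{equation}
This is the square-root LASSO of \cite{belloni}, applied to the forecaster's own predictions in place of the target.

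\paragraph{Average over windows.} The two steps above define $\hat y_i$ as a function of $i-1$ consecutive observations and the next regressor. Let $\hat y^{(i)}$ be the same function evaluated at the \emph{last} $i-1$ observations of the sample and at $x_{T+1}$. The nowcast is
\begin{equation}\label{eq:nowcast}
\hat y=\sum_{k=0}^K\frac{w_k}{n_k}\sum_{i\in I_k}\hat y^{(i)},\qquad w_k=\frac{8^k}{1+8+\dots+8^K}.
\end{equation}

Computing \eqref{eq:nowcast} takes $O(T^2)$ steps of the recursion, each with one monotone scalar equation, and $O(T\log T)$ convex programs. There is no search over supports. The numerical constants are chosen to keep the proofs short and are not meant for practical use.

\section{Nowcasting without mixing}\label{sec:theory}

\subsection{Oracle inequality}

\begin{assumption}[Data]\label{as:data}
The process $(y_t,x_t)_{t\in\Z}$ is strictly stationary. For some $q,r\in(2,\infty)$, $\|u_0\|_q\le1$ and $\max_{j\in[p]}\|x_{0,j}\|_r\le1$.
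\end{assumption}

\noindent The bound one fixes the units of measurement. The moments are unconditional, and the process need not be ergodic. The error may be serially correlated, heteroskedastic, and correlated with the regressors. In particular, $\beta$ may be a sparse approximation to a dense or nonlinear regression function.

The design enters through one event. Let $S$ be the support of $\beta$, and let $\pi_k$ be the probability that the design of block $k$, with $n=n_k$ and $d=d_k$, fails to satisfy
\begin{equation}\label{eq:design}
\|\X v\|_n^2\ge\gamma|v|_2^2\ \text{ whenever }|v|_0\le d+1,\qquad\text{and}\qquad\sum_{j\in S}\|\X_j\|_n^2\le\frac{\gamma d}{16}.
\end{equation}

\begin{theorem}\label{thm:oracle}
Suppose that Assumption~\ref{as:data} holds for a vector $\beta$ with $|\beta|_0\le s$ and $|\beta|_2\le M$. Then, with $\rho$ and $\vartheta$ as in \eqref{eq:rate} and an absolute constant $C$, the nowcast \eqref{eq:nowcast} satisfies
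\[
\Risk(\hat y,\beta)\le C(1+|\beta|_1)^2\left(\frac{\rho}{\gamma}\right)^{\vartheta}+\gamma M^2\sum_{k=0}^Kw_k\pi_k .
\]
\end{theorem}

The usual analysis of the LASSO needs the sample score $T^{-1}\sum_tu_tx_t$ to be uniformly small. This is where mixing, and with it the factor $p^{1/\kappa}$, enters the tuning parameter. Theorem~\ref{thm:oracle} places no requirement on the score. It is informative even when \eqref{eq:design} always fails: bounding $\pi_k$ by one and balancing the two terms gives the following result.

\begin{corollary}\label{cor:slow}
Suppose that Assumption~\ref{as:data} holds, $|\beta|_0\le s$, $|\beta|_1\le1$, and $\rho\le1$. With $M=1$ and $\gamma=\rho^{\vartheta/(1+\vartheta)}$, we have $\Risk(\hat y,\beta)\lesssim\rho^{\vartheta/(1+\vartheta)}$.
\end{corollary}

\noindent This bound tends to zero whenever $\rho\to0$, with no eigenvalue condition.

\subsection{Minimax rate}

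The next assumption makes \eqref{eq:design} likely without any decay of dependence. Let $\mathcal F_t=\sigma(x_i:i\le t)$.

\begin{assumption}[News]\label{as:news}
There are an integer $J\ge1$ and $\nu\in(0,1)$ such that for every $v\in\R^p$,
\[
\Pr\left(|v^\top x_t|\ge\nu|v|_2\ \middle|\ \mathcal F_{t-J}\right)\ge\nu\qquad\text{a.s.}
\]
\end{assumption}

\noindent The delay $J$ accommodates lagged regressors. Appendix~\ref{app:midas} verifies the assumption for the ARDL-MIDAS design \eqref{eq:midas} when the error and each covariate are the sum of an arbitrary stationary process and an independent shock. Strong common factors, long memory, and permanent regimes are then all allowed. That verification does not include an intercept, although Theorem~\ref{thm:oracle} and Corollary~\ref{cor:slow} allow one.

Let $\mathcal P$ be the class of laws of $(y_t,x_t)_{t\in\Z}$ that satisfy Assumptions~\ref{as:data} and~\ref{as:news}, for given $q,r,J,\nu$, with a vector $\beta$ such that
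\[
\E[u_0x_0]=0,\qquad|\beta|_0\le s,\qquad|\beta|_1\le1 .
\]
Thus $\beta$ is the population projection coefficient.

\begin{theorem}\label{thm:minimax}
Let $q,r\in(2,\infty)$, $J\ge1$, and $0<\nu\le\nu_0$, where $\nu_0>0$ depends only on $q$ and $r$. There are $c,C>0$, depending only on $q,r,J,\nu$, such that for all $1\le s\le p$ and $T\ge1$ with $s\rho^\vartheta\le c$,
\[
c\,\rho^\vartheta\ \le\ \inf_{\hat y}\ \sup_{\mathcal P}\ \Risk(\hat y,\beta)\ \le\ C\rho^\vartheta .
\]
The infimum is over all nowcasts. The upper bound is attained by \eqref{eq:nowcast} with $M=1$ and with $\gamma$ and $d_k$ as in Lemma~\ref{lem:design}. It holds for every $\nu\in(0,1)$ and without the condition $\E[u_0x_0]=0$.
\end{theorem}

There are three regimes:
\[
\rho^\vartheta=\begin{cases}
\rho & \text{if } r\ge4 \text{ and } 1/q+1/r\le1/2,\\
\rho^{\,qr/(q+r)-1} & \text{if } q\le r \text{ and } 1/q+1/r>1/2,\\
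\rho^{\,r/2-1} & \text{if } q\ge r \text{ and } r<4 .
\end{cases}
\]
The third shows that no number of moments of the error can make up for regressors with fewer than four moments. In the first regime the side condition reads $s^2\log_2(2p/s)\le cT$, which is comparable to the requirement $p^2\exp(-cT/s^2)\to0$ of \cite{bgs22}.

The slower regimes have a simple source. During a rare episode that covers the sample, the regressors stop predicting the target on ordinary dates, so the forecaster cannot learn $\beta$ from those dates. This costs the population projection about $1/s$ per date. The episode also contains about $\log_2(2p/s)$ extreme dates per $T$ periods, on which $x_t^\top\beta$ predicts the sign of a large movement in the target. The extreme dates outweigh the ordinary ones when $x_{t,j}^2$ or $|u_tx_{t,j}|$ is of order $1/\rho$. The moment bounds allow such dates to occur with frequency $\rho^{1+\vartheta}$, for a total loss of order $\rho^\vartheta$.

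\begin{remark}
The coefficient cannot be estimated consistently over $\mathcal P$. Let $x_t$ be i.i.d.\ $N(0,\sigma^2I_p)$, with $\sigma$ as in the proof of Theorem~\ref{thm:minimax}. Let $y_t=\xi x_{t,1}$, where the sign $\xi$ is drawn once and has mean $1/2$ or $-1/2$. The two laws have $\beta_1=1/2$ and $\beta_1=-1/2$, and their total variation distance is $1/2$ for every $T$.
\end{remark}

\begin{remark}\label{rem:ergodic}
The lower bound is not due to the absence of ergodicity. It continues to hold on the subclass of finitely dependent processes in $\mathcal P$, with no bound on the range of dependence; see the end of its proof.
\end{remark}

\begin{remark}
With groups of size at most $G^*$, the effective sparsity $s_\alpha$ of \cite{bgs22} satisfies $s_\alpha\le|\beta|_0\le G^*s_\alpha$. Our rates can therefore be read in terms of $s_\alpha$ when the group size is fixed. The two sets of assumptions are not nested. We drop their mixing conditions and their polynomial limits on $p$, but we use joint stationarity, a bound on $|\beta|_1$, and, for the fast rate, Assumption~\ref{as:news}.
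\end{remark}

\subsection{Unknown sparsity}

Two further moments of the target remove the need to know $s$. Define a second nowcast $\hat y^{\mathrm{ad}}$ as in Section~\ref{sec:setting}, with $\ell$, $n_0$, and $\eta$ computed at $s=1$, with $\gamma$ and $d_k$ as in Lemma~\ref{lem:design}, and with
\[
r=4,\qquad A=\infty,\qquad\Lambda=1,\qquad\bar s=p,\qquad R=\tfrac12(n_k/\ell)^{1/4}.
\]
This version truncates the target instead of the regressors, and step 2 always returns $\lambda=0$.

\begin{theorem}\label{thm:adaptive}
Suppose that $(y_t,x_t)_{t\in\Z}$ is strictly stationary, $\|y_0\|_6\le1$, $\max_j\|x_{0,j}\|_4\le1$, and Assumption~\ref{as:news} holds. Then for every $s\in[p]$ with $s^2\log_2(2p)\le T$,
\[
\E(y_{T+1}-\hat y^{\mathrm{ad}})^2\le\min_{|\beta|_0\le s,\ |\beta|_1\le M}\E(y_0-x_0^\top\beta)^2+C\,\frac{s\log(2p)}{T},
\]
where $C$ depends only on $J$, $\nu$, and $M$.
\end{theorem}

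\noindent The leading constant is one and the same nowcast serves all $s$ in this range. Under approximate sparsity, $\hat y^{\mathrm{ad}}$ thus balances the approximation error against $s\log(2p)/T$ automatically.

\section{Conclusion}\label{sec:conclusion}

For stationary data whose regressors carry news, and for sparse coefficients with bounded $\ell_1$ norm, the minimax out-of-sample rate is $\rho^\vartheta$ in the range $s\rho^\vartheta\le c$. The moment condition used in the sg-LASSO theory marks the exact boundary at which this rate becomes the Gaussian one. On and inside that boundary, serial dependence can make the coefficient impossible to estimate while changing the minimax excess risk by no more than a constant factor.

We have not determined the gain from groups of growing size, or whether adaptation to $s$ is possible without extra moments. We have also not tried to calibrate the procedure for samples of the size available for GDP.

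\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\theequation}{A.\arabic{equation}}
\begin{center}{\LARGE\bf APPENDIX}\end{center}

\section{Proofs of main results}

The first three lemmas are deterministic. For $v>0$ define
\[
\phi(\theta,v)=\max_{\omega\in[0,1]}\{\omega\theta^2-vh(\omega)\}.
\]
Since $h'(\omega)=\omega^{1/\ell}$, the unique maximizer is $\omega(\theta,v)$, and $\partial_\theta\phi(\theta,v)=2\theta\,\omega(\theta,v)$. Recall that $\ell\ge1$. The following expansion holds for increments $z$ of any size.

\begin{lemma}\label{lem:scalar}
For all $\theta,z\in\R$ and $v>0$, with $\omega=\omega(\theta,v)$,
\[
\phi(\theta+z,\,v+900\ell z^2)\le\phi(\theta,v)+2\omega\theta z+70\ell z^2\left(2^{-\ell}+4h(\omega)\one\{1800\ell^2z^2>v\}\right).
\]
\end{lemma}

\begin{proof}
Assume $z\ne0$. Put $D=900\ell z^2$, $v'=v+D$, $\omega'=\omega(\theta,v')$, and $\bar\omega=\omega\vee2^{-\ell}$. For $a\in[0,1]$, the Cauchy--Schwarz inequality gives
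\[
\frac{(\theta+az)^2}{v'}\le\frac{\theta^2}{v}+\frac{z^2}{D}\le\frac{\theta^2}{v}+\frac1{2\ell}.
\]
As $\bar\omega^{1/\ell}\ge1/2$, it follows that $\omega(\theta+az,v')\le(1+1/\ell)^\ell\bar\omega\le3\bar\omega$. The function $\partial_\theta\phi(\cdot,v')$ is Lipschitz, with derivative at most $2(2\ell+1)\omega(\cdot,v')\le6\ell\,\omega(\cdot,v')$ almost everywhere. By Taylor's formula,
\[
\phi(\theta+z,v')\le\phi(\theta,v')+2\omega'\theta z+9\ell\bar\omega z^2 .
\]
With $m=v\vee\theta^2$, we have $\omega\ge\omega'\ge\omega(1+D/m)^{-\ell}$. Hence
\[
\omega-\omega'\le\omega\,(1\wedge\ell D/m)\le\omega\sqrt{\ell D/m},\qquad\text{so}\qquad2|\theta z|(\omega-\omega')\le60\ell\omega z^2 .
\]
The definition of $\phi$ gives $\phi(\theta,v')\le\phi(\theta,v)-Dh(\omega')$. Together,
\[
\phi(\theta+z,v')\le\phi(\theta,v)+2\omega\theta z+70\ell\bar\omega z^2-Dh(\omega').
\]
If $\omega\ge2^{-\ell}$, then $h(\omega)\ge\omega/4$. Thus $\bar\omega\le2^{-\ell}+4h(\omega)$ in all cases, which proves the claim when the indicator equals one. Otherwise $2\ell D\le v$, so $h(\omega')\ge(1+D/v)^{-\ell-1}h(\omega)\ge h(\omega)/3$. Then $Dh(\omega')\ge280\ell z^2h(\omega)$, and the claim follows again.
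\end{proof}

\begin{lemma}\label{lem:block}
Run the recursion on a block of length $n$, starting from $c$. Let $\beta$ have support $S$ with $|S|\le\bar s$. Then
\[
2\sum_t\hat u_t(\tilde x_t^\top\beta-\hat y_t)\le\frac{|c-\beta|_2^2}{\eta}+\ell\eta\sum_tQ_t,
\]
where the sums run over the block and
\begin{align*}
Q_t&=\sum_{j\in S}\left(1800+560\Lambda|\tilde x_{t,j}|^r+900\hat u_t^2\tilde x_{t,j}^2\right)+70\cdot2^{-\ell}\sum_{j=1}^p\hat u_t^2\tilde x_{t,j}^2+280\sum_{j=1}^ph(\omega_{t,j})G_{t,j},\\
G_{t,j}&=\hat u_t^2\tilde x_{t,j}^2\one\{\hat u_t^2\tilde x_{t,j}^2>n/\ell\}-2\Lambda|\tilde x_{t,j}|^r .
\end{align*}
\end{lemma}

\begin{proof}
Consider the potential
\[
\Phi(\theta,V)=\max\Big\{\sum_j\left(\omega_j\theta_j^2-V_jh(\omega_j)\right):\ \omega\in[0,1]^p,\ \sum_jh(\omega_j)\le\bar s\Big\}.
\]
For every $\lambda\ge0$,
\begin{equation}\label{eq:dual}
\Phi(\theta,V)\le\bar s\lambda+\sum_j\phi(\theta_j,V_j+\lambda).
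\end{equation}
Fix a date $t$. Let $(\theta,V)$ be the state before step 1, let $V^+$ be the value of $V$ after step 1, and let $(\theta',V')$ be the state after step 4. Write $h_j=h(\omega_{t,j})$. By continuity, the number $\lambda$ in step 2 satisfies $\lambda(\bar s-\sum_jh_j)=0$. Therefore
\begin{align*}
\bar s\lambda+\sum_j\phi(\theta_j,V_j^++\lambda)&=\sum_j(\omega_{t,j}\theta_j^2-V_j^+h_j)\\
&\le\Phi(\theta,V)-560\ell\eta^2\Lambda\sum_jh_j|\tilde x_{t,j}|^r .
\end{align*}
Apply \eqref{eq:dual} to $(\theta',V')$ with this same $\lambda$, and then Lemma~\ref{lem:scalar} to each coordinate with $v=V_j^++\lambda$. Since $v\ge1800\ell\eta^2n$, the indicator in that lemma vanishes unless $\hat u_t^2\tilde x_{t,j}^2>n/\ell$. We obtain
\[
\Phi(\theta',V')\le\Phi(\theta,V)+2\eta\hat u_tf_t+\ell\eta^2\Big(70\cdot2^{-\ell}\sum_j\hat u_t^2\tilde x_{t,j}^2+280\sum_jh_jG_{t,j}\Big).
\]
Moreover $\hat u_tf_t\le\hat u_t\hat y_t$, because $\hat u_t\le0$ when $f_t>R$ and $\hat u_t\ge0$ when $f_t<-R$.

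Sum these inequalities over the block. The initial potential is at most $|c|_2^2$. Taking $\omega$ to be the indicator of $S$ shows that the final potential is at least
\[
\sum_{j\in S}(\theta_j^2-V_j)\ge2\theta^\top\beta-|\beta|_2^2-\sum_{j\in S}V_j .
\]
At the end of the block,
\[
\theta=c+\eta\sum_t\hat u_t\tilde x_t,\qquad V_j=\ell\eta^2\sum_t\left(1800+560\Lambda|\tilde x_{t,j}|^r+900\hat u_t^2\tilde x_{t,j}^2\right).
\]
Substituting and dividing by $\eta$ gives the result.
\end{proof}

\begin{lemma}\label{lem:restart}
If $|\beta|_2\le M$ and \eqref{eq:design} holds, then every solution $c$ of \eqref{eq:restart} satisfies $\gamma|c-\beta|_2^2\le16\|\hat{\mathbf y}-\X\beta\|_n^2$.
\end{lemma}

\begin{proof}
Put $\Delta=c-\beta$, which we may assume nonzero. Let $\sigma_j=\|\X_j\|_n\ge\sqrt\gamma$ and $N(b)=\sum_j\sigma_j|b_j|$. We first extend \eqref{eq:design} to $\Delta$ by the sampling argument of \cite{oliveira}. Let $\mathbf e_j$ be the unit vectors, and let $\xi$ equal $N(\Delta)\,\mathrm{sign}(\Delta_j)\mathbf e_j/\sigma_j$ with probability $\sigma_j|\Delta_j|/N(\Delta)$, so that $\E\xi=\Delta$. The average $\bar\xi$ of $d+1$ independent copies has at most $d+1$ nonzero entries. With $B=\X^\top\X/n-\gamma I_p$,
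\[
0\le(d+1)\,\E[\bar\xi^\top B\bar\xi]=d\,\Delta^\top B\Delta+\E[\xi^\top B\xi]\le d\,\Delta^\top B\Delta+N(\Delta)^2 .
\]
Thus $\sqrt\gamma|\Delta|_2\le\|\X\Delta\|_n+d^{-1/2}N(\Delta)$. By the optimality of $c$ and the triangle inequality,
\[
\|\X\Delta\|_n\le2\|\hat{\mathbf y}-\X\beta\|_n+d^{-1/2}\{N(\beta)-N(c)\},\qquad N(\beta)-N(c)\le2N(\Delta_S)-N(\Delta).
\]
The second part of \eqref{eq:design} gives $N(\Delta_S)\le\sqrt{\gamma d}\,|\Delta|_2/4$. Hence $\sqrt\gamma|\Delta|_2\le2\|\hat{\mathbf y}-\X\beta\|_n+\sqrt\gamma|\Delta|_2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Note that $n_0\le2C_0s\ell/\gamma$. If $n_0>T+1$, then $\rho/\gamma\ge1/(2C_0)$ and $\Risk(0,\beta)\le|\beta|_1^2+2|\beta|_1$, so the claim holds. Otherwise the maximality of $K$ gives $n_K\ge T/4$, that is,
\begin{equation}\label{eq:K}
2^{-K}\le4n_0/T\le8C_0\rho/\gamma .
\end{equation}
The number $1/(1+\vartheta)-1/r=\max\{1/2-1/r,\,1/q,\,1/r\}$ lies in $[1/q,1/2)$. Lowering $q$ if necessary, we may therefore assume that $q>2$ and $1/q+1/r=1/(1+\vartheta)$. This does not change $\vartheta$.

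\emph{Step 1: one block.} Consider block $k$ of the pass that starts at date 1. Put $\delta_t=x_t^\top\beta-\hat y_t$ and $\zeta_t=(x_t-\tilde x_t)^\top\beta$. Since $R=\infty$, we have $\hat u_t=y_t-\hat y_t=u_t+\delta_t$, and
\begin{align}
2\hat u_t(\tilde x_t^\top\beta-\hat y_t)&=\hat u_t^2-u_t^2+\delta_t^2-2u_t\zeta_t-2\delta_t\zeta_t\notag\\
&\ge\hat u_t^2-u_t^2+\tfrac34\delta_t^2-2|u_t\zeta_t|-4\zeta_t^2 .\label{eq:left}
\end{align}
By \eqref{eq:tuning} and $1+\vartheta\le r/2$, we have $A^2\le2^k$ and $A^{-r}=2^{-k(1+\vartheta)}$. The inequalities of H\"older, Markov, and Minkowski give
\begin{equation}\label{eq:bias}
\E|u_t\zeta_t|\le|\beta|_1A^{-r\vartheta/(1+\vartheta)}=|\beta|_12^{-k\vartheta},\qquad\E\zeta_t^2\le|\beta|_1^2A^{2-r}\le|\beta|_1^22^{-k\vartheta}.
\end{equation}

Next we bound $Q_t$. The exponent $2-r(1-2/q)$ equals $r(1-\vartheta)/(1+\vartheta)\ge0$, so $|\tilde x_{t,j}|^{2-r(1-2/q)}\le\Lambda$. By Young's inequality,
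\[
u_t^2\tilde x_{t,j}^2\le\Lambda u_t^2|\tilde x_{t,j}|^{r(1-2/q)}\le\Lambda(|u_t|^q+|\tilde x_{t,j}|^r).
\]
Hence $\hat u_t^2\tilde x_{t,j}^2\le2\Lambda|\tilde x_{t,j}|^r+U_t$, where $U_t=2\Lambda|u_t|^q+2A^2\delta_t^2$. In particular $G_{t,j}\le U_t$. This is the purpose of step 1 of the recursion: the regressors have disappeared from the only term of $Q_t$ with data-dependent weights. Using $\sum_jh(\omega_{t,j})\le s$ and $2^{-\ell}=s/(2p)$,
\[
Q_t\le1800s+1215\,sU_t+2360\Lambda\sum_{j\in S}|x_{t,j}|^r+70\Lambda\frac sp\sum_{j=1}^p|x_{t,j}|^r .
\]
Recall that $\ell\eta s=10^{-4}2^{-k}$ and $\Lambda\ge1$. It follows that $\ell\eta Q_t$ is at most $\delta_t^2/4$ plus a nonnegative variable with mean at most $6660\,\ell\eta s\Lambda\le2^{-k\vartheta}$.

Insert this bound and \eqref{eq:left} in Lemma~\ref{lem:block}, move the terms in $\delta_t^2$ to the left, and then take expectations using \eqref{eq:bias}. Since $1/(\eta n_k)\le\gamma/256$, we get
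\begin{equation}\label{eq:oneblock}
\mathcal E_k+\frac1{2n_k}\sum_{t\in I_k}\E\delta_t^2\le\frac{D_k}{8}+B_k,
\end{equation}
where $B_k=(1+2|\beta|_1)^22^{-k\vartheta}$ and
\[
\mathcal E_k=\frac1{n_k}\sum_{t\in I_k}\E\left[(y_t-\hat y_t)^2-u_t^2\right],\qquad D_k=\frac\gamma{32}\E|c_k-\beta|_2^2 .
\]
All these expectations are finite, because $|c_k|_2\le M$ and the remaining terms on the right of the pathwise inequality are integrable.

\emph{Step 2: linking the blocks.} Apply Lemma~\ref{lem:restart} when \eqref{eq:design} holds, and use $|c_{k+1}-\beta|_2\le2M$ when it does not. This gives
\[
D_{k+1}\le\frac1{2n_k}\sum_{t\in I_k}\E\delta_t^2+\gamma M^2\pi_k .
\]
Combined with \eqref{eq:oneblock},
\[
\mathcal E_k\le D_k/8-D_{k+1}+B_k+\gamma M^2\pi_k .
\]
The quantities $D_k$ need not become small. However, $w_{k+1}=8w_k$, so they telescope:
\begin{equation}\label{eq:telescope}
\sum_{k=0}^Kw_k\mathcal E_k\le8^{-K}|\beta|_2^2+\sum_{k=0}^Kw_kB_k+\gamma M^2\sum_{k=0}^Kw_k\pi_k .
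\end{equation}

\emph{Step 3: the date $T+1$.} By stationarity, $(y_{T+1},\hat y^{(i)})$ has the same law as $(y_i,\hat y_i)$, and $\E u_t^2$ does not depend on $t$. Jensen's inequality applied to \eqref{eq:nowcast} gives $\Risk(\hat y,\beta)\le\sum_kw_k\mathcal E_k$. As $w_k\le8^{k-K}$ and $\vartheta\le1$, we have $\sum_kw_k2^{-k\vartheta}\le2\cdot2^{-K\vartheta}$. The theorem follows from \eqref{eq:telescope} and \eqref{eq:K}.
\end{proof}

\begin{lemma}\label{lem:design}
Suppose that $(x_t)$ is stationary, $\max_j\|x_{0,j}\|_r\le1$, and Assumption~\ref{as:news} holds. Let $0<\vartheta\le1\wedge(r/2-1)$. There is $c_1>0$, depending only on $J$ and $\nu$, such that the choice
\[
\gamma=\frac{\nu^3}{8J},\qquad d_k=1\vee\left\lfloor\frac{c_1n_k}{\log(2pn_k)}\right\rfloor
\]
gives $\sum_kw_k\pi_k\lesssim\rho^\vartheta$ whenever $|S|\le s$ and $s\rho^\vartheta\le1$. This holds for any initial length $n_0\le T+1$.
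\end{lemma}

\begin{proof}
Write $n=n_k$ and $d=d_k$. We first show that
\begin{equation}\label{eq:pik}
\pi_k\lesssim\left(s\log(2pn)/n\right)^{1+\vartheta}.
\end{equation}
This is trivial if $c_1n<\log(2pn)$, so assume the contrary.

Fix a unit vector $v$. The block contains $N=\lceil n/J\rceil$ dates spaced $J$ apart. By Assumption~\ref{as:news}, the number of them with $|v^\top x_t|\ge\nu$ stochastically dominates a Binomial$(N,\nu)$ variable. Chernoff's bound gives $\|\X v\|_n^2\ge\nu^3/(2J)=4\gamma$ with probability at least $1-\exp(-\nu n/(8J))$.

By Markov's inequality, $\sum_j\|\X_j\|_n^2\le pn^2$ with probability at least $1-n^{-2}$. On this event, $v\mapsto\|\X v\|_n$ is Lipschitz with constant $n\sqrt p$. The unit vectors with at most $d+1$ nonzero entries have a net of mesh $\sqrt\gamma/(n\sqrt p)$ with at most $(3np^{3/2}/\sqrt\gamma)^{d+1}$ points. For small $c_1$, this number is at most $\exp(\nu n/(16J))$. By a union bound, the first part of \eqref{eq:design} fails with probability at most $n^{-2}+\exp(-\nu n/(16J))\lesssim n^{-2}$.

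Since $2(1+\vartheta)\le r$, the variable $\sum_{j\in S}\|\X_j\|_n^2$ has $L_{1+\vartheta}$ norm at most $s$. The second part of \eqref{eq:design} thus fails with probability at most $(16s/(\gamma d))^{1+\vartheta}$. This proves \eqref{eq:pik}.

Using $w_k\le8^{k-K}$ and $n_K\ge T/4$, we get $\sum_kw_k\pi_k\lesssim(s\log(4pT)/T)^{1+\vartheta}$. The condition $s\rho^\vartheta\le1$ implies $s/T\le\rho\le1$ and $s^2\le T$. Hence $\log(4pT)\le\log_2(2p/s)+\log(2T^2)$, and
\[
\left(\frac{s\log(4pT)}{T}\right)^{1+\vartheta}\le2\rho^{1+\vartheta}+2\rho^\vartheta\,T^{-1/2}\{\log(2T^2)\}^{1+\vartheta}\lesssim\rho^\vartheta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Take $c\le1$. The upper bound follows from Theorem~\ref{thm:oracle} and Lemma~\ref{lem:design}.

For the lower bound, let $g_t$ be i.i.d.\ $N(0,I_p)$. Put $\sigma=1/(2\|g_{0,1}\|_{q\vee r})$ and $\nu_0=\sigma/2$. If $x_t$ is the sum of $\sigma g_t$ and a process independent of $(g_t)$, the bound on the Gaussian density gives
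\[
\Pr\left(|v^\top x_t|\ge\nu|v|_2\mid\mathcal F_{t-J}\right)\ge1-\nu/\sigma\ge\nu .
\]
Thus Assumption~\ref{as:news} holds in both constructions below. In each we bound the average excess risk under a prior on $\beta$.

\emph{Case $\vartheta<1$: construction.} Put $m=\lfloor\log_2(p/s)\rfloor$ and $L=\lceil(T+1)/(m+1)\rceil$. Since $\ell/2\le m+1\le\ell\le T$, we have $L/s\asymp1/\rho$. Choose disjoint sets $S_\alpha\subset[p]$ of size $s$, indexed by $\alpha\in\{0,1\}^m$. Draw $(\xi,\alpha^*)$ uniformly from $\{-1,1\}\times\{0,1\}^m$, and let $\beta$ equal $\xi/s$ on $S_{\alpha^*}$ and zero elsewhere. Then $|\beta|_1=1$ and $|\beta|_2^2=1/s$.

Draw the following variables once, independently of each other, of $\beta$, and of $(g_t)$: a regime $H\sim\mathrm{Bernoulli}(\varpi)$, a vector $a$ uniform on $\{0,1\}^m$, and a phase $U$ uniform on $\{0,\dots,(m+1)L-1\}$. For $i\in\{0,\dots,m\}$, call $t$ an \emph{extreme date of type $i$} if $H=1$ and $t+U\equiv iL$ modulo $(m+1)L$. Each date is extreme with probability $\epsilon=\varpi/L$.

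Let $\mathbf e_0=0$, and let $\mathbf e_1,\dots,\mathbf e_m$ be the unit vectors of $\R^m$. On an extreme date of type $i$, let $\chi_t\in\R^p$ equal $(-1)^{(a+\mathbf e_i)^\top\alpha}$ on each $S_\alpha$ and zero elsewhere. On other dates let $\chi_t=0$. With $A_x=\epsilon^{-1/r}/2$, $A_u=\epsilon^{-1/q}/2$, and a number $b$ to be chosen, set
\[
x_t=\sigma g_t+A_x\chi_t,\qquad y_t=(1-H)(1-b)\sigma g_t^\top\beta+(A_x+A_u)\chi_t^\top\beta .
\]
For each $\beta$ this process is strictly stationary, $|\chi_t^\top\beta|=1$ on extreme dates, and
\[
u_t=A_u\chi_t^\top\beta-\sigma\{H+(1-H)b\}g_t^\top\beta .
\]

We choose $\epsilon\in(0,1]$, and hence $\varpi=\epsilon L$, so that
\begin{equation}\label{eq:balance}
A_x^2+2A_xA_u=3\sigma^2L/s .
\end{equation}
As $\vartheta<1$, we have $1/(1+\vartheta)=\max\{2/r,\,1/q+1/r\}$. The left side of \eqref{eq:balance} is therefore continuous in $\epsilon$ and lies between $\frac14\epsilon^{-1/(1+\vartheta)}$ and $\frac34\epsilon^{-1/(1+\vartheta)}$. For small $c$ a solution exists, with $\epsilon\asymp\rho^{1+\vartheta}$ and $\varpi\asymp s\rho^\vartheta$. Decreasing $c$ ensures $\varpi\le1/2$.

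\emph{Membership in $\mathcal P$.} Modulo 2, the vector $a+\mathbf e_i$ is uniform. The signs of $\chi_t$ on distinct sets $S_\alpha$ are thus orthogonal, and $\E[\chi_t\chi_t^\top]\beta=\epsilon s\beta$. Consequently,
\[
\E[u_tx_t]=\left\{\epsilon sA_xA_u-\sigma^2\varpi-\sigma^2(1-\varpi)b\right\}\beta .
\]
Choose $b$ so that this vanishes. By \eqref{eq:balance}, $0\le\epsilon sA_xA_u\le\frac32\sigma^2\varpi$, so $|b|\le\varpi/(1-\varpi)\le1$. By Minkowski's inequality, $\|x_{t,j}\|_r\le\frac12+A_x\epsilon^{1/r}=1$ and $\|u_t\|_q\le\frac12+A_u\epsilon^{1/q}=1$. The law therefore belongs to $\mathcal P$. Since $(1-\varpi)b^2\le\varpi$, we also have
\begin{equation}\label{eq:oraclerisk}
\E u_t^2=\epsilon A_u^2+\frac{\sigma^2}{s}\left\{\varpi+(1-\varpi)b^2\right\}\le\epsilon A_u^2+\frac{2\sigma^2\varpi}{s}.
\end{equation}

\emph{Risk of any nowcast.} Condition on $H$, $a$, $U$, and $(g_t)$, and suppose that $T+1$ is an extreme date. Under the prior, the $m+1$ signs $\xi(-1)^{(a+\mathbf e_i)^\top\alpha^*}$ are independent and uniform, because they determine $(\xi,\alpha^*)$ bijectively. The regressors do not depend on these signs. The target is zero on ordinary dates, and equals $A_x+A_u$ times the $i$th sign on extreme dates of type $i$. The previous date of the same type as $T+1$ is $T+1-(m+1)L\le0$, which is outside the sample. Hence the sign of $y_{T+1}$ is conditionally independent of everything the forecaster observes.

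It follows that every nowcast has average mean squared error at least $\epsilon(A_x+A_u)^2$. By \eqref{eq:balance} and \eqref{eq:oraclerisk}, its average excess risk is at least
\[
\epsilon(A_x^2+2A_xA_u)-\frac{2\sigma^2\varpi}{s}=\frac{\sigma^2\varpi}{s}\asymp\rho^\vartheta .
\]

\emph{Case $\vartheta=1$.} This is the standard Gaussian bound, which we include for completeness. Let $x_t=\sigma g_t$, and let $u_t$ be i.i.d.\ $N(0,\sigma^2)$, independent of $(g_t)$. Take $s$ disjoint sets of $N=\lfloor p/s\rfloor$ coordinates. In each set, independently, give one uniformly chosen coordinate the value $\pm b$ with a uniform sign, where $b^2=\log(2N)/(4T)\le1/4$. Then $|\beta|_1^2\le s\rho\le1$, so these laws belong to $\mathcal P$. The smallest average excess risk is $\sigma^2\E|\bar\beta-\beta|_2^2$, where $\bar\beta$ is the posterior mean.

Fix one set and reveal the coefficients in all others. Let $\mathcal L_1,\dots,\mathcal L_{2N}$ be the likelihood ratios of the $2N$ possibilities with respect to the law with zero coefficients in that set. Under that law,
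\[
\E\mathcal L_i^2=(1-2b^2)^{-T/2}\le\exp(2b^2T)=\sqrt{2N}.
\]
Any rule identifies the right possibility with average probability at most
\[
\frac1{2N}\E\max_i\mathcal L_i\le\frac1{2N}\Big(\sum_i\E\mathcal L_i^2\Big)^{1/2}\le(2N)^{-1/4}\le2^{-1/4}.
\]
The possibilities are at least $\sqrt2\,b$ apart. Each set therefore contributes at least $(1-2^{-1/4})b^2/2$ to $\E|\bar\beta-\beta|_2^2$. The total is of order $sb^2\asymp\rho$.

\emph{Justification of Remark~\ref{rem:ergodic}.} The second construction is i.i.d. In the first, redraw $(H,a,U)$ independently every $N'$ dates, with a uniformly distributed offset. The new process is stationary and finitely dependent. It has the same law at each single date and still satisfies Assumption~\ref{as:news}. With probability at least $1-T/N'$, the dates $1,\dots,T+1$ share one draw. The average mean squared error is then at least $(1-T/N')\epsilon(A_x+A_u)^2$, and we let $N'\to\infty$.
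\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Fix $\beta$ with support $S$, $|S|\le s$, and $|\beta|_1\le M$. Then $\|u_t\|_4\le1+M$. Here $\ell=\log_2(2p)$ and $n_0\asymp\ell$, and the case $n_0>T+1$ is handled as before. On block $k$ we have $\ell\eta=10^{-4}2^{-k}$, $R^4\asymp2^k$, and $\tilde x_t=x_t$. Put $\delta_t=x_t^\top\beta-\hat y_t$.

Since $|\hat u_t|\le2R$, we have $\hat u_t^4\le n_k/\ell$. If $\hat u_t^2x_{t,j}^2>n_k/\ell$, then $\hat u_t^2<x_{t,j}^2$, and so $\hat u_t^2x_{t,j}^2\le x_{t,j}^4$. Thus $G_{t,j}\le0$ in Lemma~\ref{lem:block}, and no limit on the number of active regressors is needed. We are left with
\[
\ell\eta Q_t\le\ell\eta\sum_{j\in S}(1800+560x_{t,j}^4)+\Gamma_t\hat u_t^2,\qquad\Gamma_t=\ell\eta\Big(900\sum_{j\in S}x_{t,j}^2+\frac{35}{p}\sum_{j=1}^px_{t,j}^2\Big).
\]
The first term has mean at most $s2^{-k}$, and $\|\Gamma_t\|_2\le s2^{-k}$. Truncation is a contraction, so $|\hat u_t|\le|y_t-\hat y_t|\le|u_t|+|\delta_t|$. Use this bound when $\Gamma_t\le1/8$, and $|\hat u_t|\le2R$ otherwise, to get
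\[
\Gamma_t\hat u_t^2\le2\Gamma_tu_t^2+\delta_t^2/4+32R^2\Gamma_t^2 .
\]
For the left side of Lemma~\ref{lem:block},
\[
2\hat u_t\delta_t=2(y_t-\hat y_t)\delta_t-2(y_t-[y_t]_R)\delta_t\ge(y_t-\hat y_t)^2-u_t^2+\tfrac34\delta_t^2-4y_t^2\one\{|y_t|>R\},
\]
and $\E[y_t^2\one\{|y_t|>R\}]\le R^{-4}\lesssim2^{-k}$. Therefore \eqref{eq:oneblock} holds with
\[
B_k\lesssim s2^{-k}+s^22^{-3k/2}.
\]
The telescoping bound \eqref{eq:telescope} and the stationarity argument apply unchanged. Since $2^{-K}\lesssim\ell/T$ and $s^2\ell\le T$,
\[
\sum_kw_kB_k\lesssim s\ell/T+s^2(\ell/T)^{3/2}\lesssim s\ell/T .
\]
Finally, Lemma~\ref{lem:design} with $r=4$ and $\vartheta=1$ gives $\sum_kw_k\pi_k\lesssim\rho\le s\ell/T$.
\end{proof}

\section{ARDL-MIDAS: the news condition}\label{app:midas}

Consider the design \eqref{eq:midas}, where the entries of $Z_{t,g}$ are the observations of covariate $g$ at a fixed set of high-frequency lags, all dated in $(t-J_0,t]$. Suppose that $y_t=x_t^\top\beta+u_t$ with $|\beta|_1\le1$, that the autoregressive polynomial has no zeros in the closed unit disk, and that $(y_t)$ is the causal stationary solution.

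\begin{proposition}
Suppose that $W$ has full column rank. Suppose also that the error and each covariate are the sum of an integrable component and a shock. The components form an arbitrary jointly stationary process. The shocks are independent of the components and of one another, are centered and identically distributed within each series, and have variance at least $\sigma_0^2>0$ and $L_{r_0}$ norm at most one for some $r_0>2$. Then Assumption~\ref{as:news} holds with $J=J_0+1$ and a constant $\nu$ that depends only on $J_0$, $W$, $\sigma_0$, and $r_0$.
\end{proposition}

\begin{proof}
Let $\varepsilon$ collect the shocks dated in $(t-J,t]$. By linearity, $v^\top x_t=\mu+a^\top\varepsilon$, where $a$ is deterministic and $\varepsilon$ is independent of $(\mu,\mathcal F_{t-J})$. Partition $v$ as $(v_0,v_1,\dots,v_G)$ according to \eqref{eq:midas}.

The entries of $a$ that multiply the error shocks at dates $t-1,\dots,t-J_0$ form the vector $\Psi^\top v_0$, where $\Psi$ is the triangular matrix of impulse responses. Its inverse is the triangular Toeplitz matrix of the autoregressive polynomial, which has operator norm at most $1+|\beta|_1\le2$. Hence $|v_0|_2\le2|a|_2$.

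The entries of $a$ that multiply the covariate shocks equal $(Wv_g)_{g\in[G]}$, padded with zeros, plus a linear function of $v_0$. This function has operator norm bounded in terms of $J_0$ and $W$, because the impulse responses are at most one in absolute value and $|\beta|_2\le1$. Since $W$ has full column rank, $|v|_2\le C|a|_2$, with $C$ depending only on $J_0$ and $W$.

Let $\varepsilon'$ be an independent copy of $\varepsilon$, and put $Y=a^\top(\varepsilon-\varepsilon')$. Then $\|Y\|_2\ge\sqrt2\,\sigma_0|a|_2$, and the Marcinkiewicz--Zygmund inequality gives $\|Y\|_{r_0}\le C'|a|_2$. By the Paley--Zygmund inequality, $\Pr(|Y|\ge\sigma_0|a|_2)\ge c'$ for some $c'>0$ depending only on $\sigma_0$ and $r_0$. For every real number $z$, the triangle inequality then gives $\Pr(|z+a^\top\varepsilon|\ge\sigma_0|a|_2/2)\ge c'/2$. Conditioning on $(\mu,\mathcal F_{t-J})$ completes the proof.
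\end{proof}

\end{document}
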